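# Template Complexity of Periodic Configuration-Constrained Tubes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Configuration-constrained tube MPC lists both the facets and the vertices of every cross-section, so its cost is set by the size of its template. This paper studies how large that template must be for a polytopic linear difference inclusion (LDI) with $n$ states. For sign-symmetric LDIs under linear feedback, we determine the least number $\mathsf v$ of vertices of simple templates, up to polylogarithmic factors in $\ln\mathsf v$ and a fixed slack in the contraction rate. If the template may vary periodically, $\ln \mathsf v$ is the square of a Frobenius-norm gain of the LDI. If it is fixed, a trace term must be added, and this term can raise the size from quasi-polynomial to stretched exponential. The upper bounds need no symmetry. We then consider a constant number of Gaussian uncertainty directions of spectral size of order $\varepsilon\le1$. With high probability, every bounded full-dimensional tube built on simple templates needs $e^{c\varepsilon^2n}$ vertices, whatever the nominal dynamics, feedback law and period. This exponent is sharp up to polylogarithmic factors when the nominal closed loop is a scaled orthogonal matrix and the uncertainty leaves a fixed contraction margin.

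## 1 Introduction

Tube-based model predictive control (MPC) encloses all trajectories of an uncertain system in a sequence of sets. Configuration-constrained (CC) polytopes [2] make this sequence a convex decision variable, because their facets and vertices depend linearly on one parameter vector. Badalamenti et al. [1] use them to steer a polytopic LDI to an economically optimal periodic forward invariant tube (PFIT). They assume that a contractive template is available, and identify the choice of an inexpensive one as an active research question. Their eight-state example uses a simple template with 42 vertices. Whether the method scales depends on how this number must grow with the dimension.

Existing results do not settle this. CC families can approximate every compact convex set [4], but their size is then dictated by the approximation task and not by the system. Verifying control invariance from facets alone is coNP-complete [5], which is one reason to list vertices. In fixed dimension, polytopic Lyapunov functions can need arbitrarily many facets as the stability margin vanishes [6]. Periodically contractive sets can be simpler than contractive ones [7], [8], but to our knowledge this gain has not been quantified in high dimension.

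The closest results come from convex geometry. By the Figiel–Lindenstrauss–Milman inequality [9], [10] and Barvinok's refinement [11], a round or centrally symmetric polytope cannot have both few vertices and few facets. A simple centrally symmetric polytope has at least $2^n$ vertices [12]. The cross-sections of a tube, however, can be far from round or symmetric, and they can change at every step.

#### Contribution

We bound template size in terms of the dynamics. Below, $\approx$ hides an additive constant, factors polynomial in $\ln n$ and $\ln m$, where $m$ is the number of LDI vertices, and a fixed slack in the contraction rate.

1. For a sign-symmetric LDI under linear feedback, the smallest simple templates satisfy
$$\ln\mathsf v\approx H^2\ \text{ (periodic template)},\qquad \ln\mathsf v\approx H^2+\tau\ \text{ (fixed template)}.$$
Here $H$ is the largest Frobenius norm of a rate-normalized transition matrix, in the best coordinates, and $\tau$ is the largest absolute trace (Theorem 1). Thus periodicity removes the cost of the trace, and essentially nothing else.
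2. If the closed-loop matrices are Euclidean contractions close to a scaled orthogonal matrix, the upper bound depends only on the Frobenius norm of the deviation (Corollary 1). Deviations of bounded rank give periodic templates of quasi-polynomial size.
3. For a constant number of Gaussian uncertainty directions of size $\varepsilon\le1$, simple templates need $e^{c\varepsilon^2n}$ vertices with high probability. Arbitrary templates need $e^{c\varepsilon\sqrt n}$ vertices or facets. This holds for all nominal systems, nonlinear feedback laws and bounded full-dimensional tubes (Theorem 2).

The proofs borrow the Gaussian-width argument of [9], the design duality of Kiefer and Wolfowitz [14], Maurey's sampling method [15], the exponential shifts of Miller, Peng and Xu [16], and sign-pattern counting [17].

Section 2 states the problem. Section 3 treats linear feedback, and Section 4 treats arbitrary nominal dynamics and feedback. Section 5 gives examples, and Section 6 concludes.

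#### Notation

We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for its unit ball, and $\pi_F$ for the orthogonal projection onto a subspace $F$. For matrices, $\|\cdot\|$ is the spectral norm, $\|\cdot\|_F$ the Frobenius norm, and $\|\cdot\|_1$ the sum of the absolute entries. The support function of $P$ is $h_P$, and its polar is $P^\circ=\{g:h_P(g)\le1\}$. For a word $\alpha=(i_1,\dots,i_\ell)$ of length $|\alpha|=\ell$, set $M_\alpha=M_{i_1}\cdots M_{i_\ell}$, with $M_\emptyset=I$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Throughout, $n,m\ge2$.

## 2 Problem Formulation

### 2.1 Uncertain system and tubes

As in [1], consider
$$x^+\in\{Ax+Bu+w\mid (A,B)\in\Delta,\ w\in\mathcal W\},\qquad \Delta=\operatorname{conv}\{(A_i,B_i)\}_{i=1}^m,\tag{1}$$
with $x\in\mathbb R^n$, $u\in\mathcal U$ and $\mathcal W\neq\emptyset$. A sequence $(X_t)$ is a robust forward invariant tube (RFIT) if each $x\in X_t$ has an input for which all successors lie in $X_{t+1}$. A periodic RFIT is a PFIT. Under linear feedback $u=Kx$, write $M_i=A_i+B_iK$.

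**Definition 1.** A periodic sequence of polytopes with $0\in\operatorname{int}X_t$ is *$\lambda$-contractive* if $M_iX_t\subseteq\lambda X_{t+1}$ for all $i,t$. The closed loop is *sign-symmetric* if $\operatorname{conv}\{M_i\}=-\operatorname{conv}\{M_i\}$.

Suppose that $\lambda<1$ and that the constraints contain the origin in their interior. A scaled copy of a $\lambda$-contractive tube is then an admissible PFIT for every $\mathcal W\subseteq(1-\lambda)\bigcap_tX_t$.

### 2.2 Templates

A CC family consists of the polytopes $\{x:Fx\le y\}=\operatorname{conv}\{V_jy\}_{j=1}^{\mathsf v}$, where $F$ has $\mathsf f$ rows and $y$ ranges over the configuration cone of a template polytope [2], [3]. We only use the following property.

**Definition 2.** A full-dimensional polytope has *type $(\mathsf v,\mathsf d)$* if there are $\mathsf v$ of its points, with repetitions allowed, and at most $\mathsf d$ valid inequalities active at each point, such that the $\mathsf v$ cones generated by the corresponding outer normals cover $\mathbb R^n$.

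The listed points include all vertices, and $\mathsf d\ge n$. A polytope with at most $\mathsf v$ vertices, each on at most $\mathsf d$ facets, has type $(\mathsf v,\mathsf d)$. So does every full-dimensional member of its CC family. One can always take $\mathsf d=\mathsf f$. *Simple* templates have $\mathsf d=n$, and they are exactly those whose configuration cone has nonempty interior [3].

Suppose $0\in\operatorname{int}P$. Write the inequalities as $\langle a_l,x\rangle\le1$, and let $I_j$ index those attached to the $j$-th point. If $g=\sum_{l\in I_j}y_la_l$ with $y\ge0$, then $h_P(g)=\sum_l y_l$. Hence
$$P^\circ=\bigcup_{j=1}^{\mathsf v}\operatorname{conv}\big(\{0\}\cup\{a_l:l\in I_j\}\big).\tag{2}$$

Let $\mathsf V_{\rm per}(\lambda)$ be the least $\mathsf v$ for which some $\lambda$-contractive periodic tube has all cross-sections of type $(\mathsf v,n)$. Let $\mathsf V_{\rm fix}(\lambda)$ be the same minimum for period one. The latter also bounds periodic tubes within one simple CC family, as used in [1]. Indeed, contractivity is then linear in the parameters $y_t$, so averaging them gives a tube of period one.

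### 2.3 Frobenius gain and trace gain

For $\lambda>0$, define
$$H_\lambda=\inf_{\Phi\ \rm invertible}\ \sup_{|\alpha|\ge1}\frac{\|\Phi M_\alpha\Phi^{-1}\|_F}{\lambda^{|\alpha|}},\qquad \tau_\lambda=\sup_{|\alpha|\ge1}\frac{|\operatorname{tr}M_\alpha|}{\lambda^{|\alpha|}}.\tag{3}$$

We use John's theorem [18] in the following form. If $\mathbb B$ is the largest ellipsoid inside a convex body, or the smallest one containing it, then there are unit contact vectors $u_l$ and weights $c_l>0$ with
$$\textstyle\sum_lc_lu_l=0,\qquad\sum_lc_lu_lu_l^\top=I,\qquad\sum_lc_l=n.\tag{4}$$

If $H_\lambda$ is finite, then $H_\lambda\le\sqrt n$. Indeed, the matrices $Z=\lambda^{-|\alpha|}M_\alpha$ are then bounded, so they map the unit ball of some norm into itself. In coordinates where $\mathbb B$ is the smallest ellipsoid containing that ball, $\|Z\|_F^2=\sum_lc_l|Zu_l|^2\le n$.

**Problem Statement.** Determine $\mathsf V_{\rm per}$ and $\mathsf V_{\rm fix}$ from the system matrices. Decide whether nonlinear feedback or time-varying templates can prevent exponential growth in $n$.

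## 3 Template Size under Linear Feedback

### 3.1 Geometric ingredients

The first lemma is a version of the inequality of [9] in which only the facets meeting at one vertex are counted.

**Lemma 1.** Let $P$ have type $(\mathsf v,\mathsf d)$, with $0\in\operatorname{int}P$. Let $F$ be a subspace of dimension $k\ge\ln\mathsf v$ such that $r\mathbb B\cap F\subseteq P$ and $\pi_FP\subseteq R\mathbb B$. Then
$$kr\le CR\sqrt{\ln\mathsf v\,\ln(e\mathsf d/k)}.$$

*Proof.* Scale so that $r=1$, which gives $|\pi_Fa_l|\le1$. Put $b=\sqrt{\ln(e\mathsf d/k)}$. By [13], the symmetric convex hull of $\mathsf d\ge k$ points in the unit ball of $\mathbb R^k$ has volume at most $(Cb/k)^k$. Projecting (2) onto $F$ therefore gives
$$\operatorname{vol}_k(P^\circ\cap F)\le\mathsf v\,(Cb/k)^k\le(eCb/k)^k.$$
Let $g$ be standard Gaussian in $F$. Its density is at most one, so $\Pr(h_P(g)\le s)\le(eCbs/k)^k$. This is at most $1/2$ for $s=ck/b$, and thus $\mathbb E\,h_P(g)\ge ck/(2b)$. On the other hand, $h_P(g)$ is a maximum of $\mathsf v$ centered Gaussians of variance at most $R^2$. Hence $\mathbb E\,h_P(g)\le R\sqrt{2\ln\mathsf v}$. ∎

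The next lemma attaches a metric to each cross-section.

**Lemma 2.** Let $P$ have type $(\mathsf v,\mathsf d)$, with $0\in\operatorname{int}P$. There is a probability distribution on its vertices whose second moment $\Sigma=\mathbb E\,xx^\top$ is positive definite and satisfies
$$y^\top\Sigma^{-1}y\le C\ln\mathsf v\,\ln\mathsf d\,\ln^2n\qquad\forall\,y\in P\cap(-P).$$

*Proof.* For a distribution $\mu$ on the vertices, let $\Sigma_\mu$ be its second moment. Put $\Sigma=(\Sigma_\mu+\Sigma_{\rm unif})/2\succ0$, where $\Sigma_{\rm unif}$ belongs to the uniform distribution. Let $Y$ range over $\operatorname{conv}\{yy^\top:y\in P\cap(-P)\}$. The function $\operatorname{tr}(\Sigma^{-1}Y)$ is continuous, convex in $\mu$ and linear in $Y$, so it has a saddle point. We must bound its value $\beta$.

Choose coordinates in which the saddle point has $\Sigma=I$ and $Y=\operatorname{diag}(y_1\ge\dots\ge y_n)$. Optimality of $\mu$ gives
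$$x^\top Yx\le\operatorname{tr}(Y\Sigma_\mu)\le2\operatorname{tr}Y=2\beta\tag{5}$$
for every vertex $x$, and hence for every $x\in P$. Since $Y$ is a second moment of points of $P$, averaging (5) gives $\sum_ky_k^2\le2\beta$. Therefore
$$\sum_{k<\ln\mathsf v}y_k\le\sqrt{2\beta\ln\mathsf v}.$$

Now take $k\ge\ln\mathsf v$ with $y_k>0$, and let $F$ be the span of the first $k$ coordinate vectors. We have $h_{P\cap(-P)}(g)\ge\sqrt{g^\top Yg}$, so $P\supseteq Y^{1/2}\mathbb B\supseteq\sqrt{y_k}\,\mathbb B\cap F$. By (5), $\pi_FP\subseteq\sqrt{2\beta/y_k}\,\mathbb B$. Lemma 1 yields $ky_k\le C\sqrt{\beta\ln\mathsf v\ln\mathsf d}$. Summing over $k$ gives
$$\beta=\sum_ky_k\le C\sqrt{\beta\ln\mathsf v\ln\mathsf d}\,\ln n,$$
which proves the claim. ∎

Fixed templates face a second obstruction. For $M=-I$, the following lemma recovers the bound $2^n$ of [12].

**Lemma 3.** If $P$ has type $(\mathsf v,n)$, $0\in\operatorname{int}P$ and $MP\subseteq P$, then $\mathsf v\ge|\det(I-M)|$.

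*Proof.* We first recall a known estimate: a convex body containing translates of $[0,z_1],\dots,[0,z_n]$ has volume at least $|\det(z_1,\dots,z_n)|/n!$. To see this, reduce to $z_l=e_l$ and apply Steiner symmetrization in each coordinate direction. Each step preserves the volume and the presence of a translate of every segment. The final body is centrally symmetric. It therefore contains $\operatorname{conv}\{\pm e_l/2\}$, which has volume $1/n!$.

By (2), some $a_1,\dots,a_n\in P^\circ$ satisfy $|\det(a_1,\dots,a_n)|/n!\ge\operatorname{vol}(P^\circ)/\mathsf v$. Since $M^\top P^\circ\subseteq P^\circ$, the polar contains the segments $[M^\top a_l,a_l]$. The estimate gives $\operatorname{vol}(P^\circ)\ge|\det(I-M)|\operatorname{vol}(P^\circ)/\mathsf v$. ∎

### 3.2 Design of rotating templates

We cut a rotating simplex by the halfspaces needed for invariance. We then perturb the cuts so that few of them meet at any point, which limits the number of vertices. Fix $\eta\in(0,1]$ and set
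$$\vartheta=1+\frac\eta4,\qquad L=\Big\lceil\log_\vartheta\frac{12n^{3/2}}\eta\Big\rceil,\qquad\Theta=\frac{\ln m\,\ln(n/\eta)}\eta.$$
Then $\vartheta^3\le1+\eta$. Each of $L\ln m$, $\ln n$ and $1/\eta$ is at most $C\Theta$.

**Proposition 1.** Suppose $M_i=\rho_iO+E_i$, where $O$ is orthogonal and $\rho_i\in[0,1]$. Suppose also that, for all $i$,
$$\|E_iM_\alpha\|_F\le h\le2\sqrt n\quad(|\alpha|\ge0),\qquad|\operatorname{tr}(O^{-|\alpha|-1}E_iM_\alpha)|\le\tau\quad(0\le|\alpha|<L).$$
Then there is a $(1+\eta)$-contractive tube of period $L$ whose cross-sections are simple and satisfy
$$\ln\mathsf f\le C\Theta,\qquad\ln\mathsf v\le C\big((1+h^2)\Theta^{11}+\tau\Theta^5\big).$$
If $O=I$, the period can be taken to be one.

*Proof.* The proof has four parts.

***Part 1: An invariant sequence.*** Let $s_0,\dots,s_n$ be the unit vertices of a regular simplex $S=\{x:-n\langle s_k,x\rangle\le1\ \forall k\}$, and put $S_t=O^tS$. Define the *cuts*
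$$\varphi_{t,i,\alpha,k}(x)=-\frac{4n}{\eta\,\vartheta^{|\alpha|}}\big\langle O^{t+|\alpha|+1}s_k,\ E_iM_\alpha x\big\rangle.$$
Let $\hat P_t$ be the set of $x\in S_t$ at which all cuts with time index $t$ are at most one.

For $x\in\hat P_t$, the cuts with $\alpha=\emptyset$ give $E_ix\in(\eta/4)S_{t+1}$, so $M_ix\in\vartheta S_{t+1}$. Moreover, $\varphi_{t+1,i',\alpha,k}(M_ix)=\vartheta\,\varphi_{t,i',\alpha i,k}(x)\le\vartheta$. Hence
$$M_i\hat P_t\subseteq\vartheta\hat P_{t+1}.\tag{6}$$
We have $|\varphi_{t,i,\alpha,k}(x)|\le(4nh/\eta)\vartheta^{-|\alpha|}|x|$ and $\mathbb B/n\subseteq S_t\subseteq\mathbb B$. Thus the cuts with $|\alpha|\ge L$ are redundant, and
$$\vartheta^{1-L}\mathbb B\subseteq\hat P_t\subseteq\mathbb B.\tag{7}$$
For each $t$, there remain $N\le2(n+1)m^L$ cuts.

***Part 2: Orientation of the simplex.*** Rotate $S$ by a Haar-distributed orthogonal matrix. We claim that for every fixed matrix $Z$, all $j,k$ and all $b\ge1$,
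$$\Pr\Big(\big|n\langle s_k,Zs_j\rangle-\langle s_k,s_j\rangle\operatorname{tr}Z\big|>Cb\|Z\|_F\Big)\le Ce^{-b}.\tag{8}$$
Subtracting a multiple of $I$, we may assume $\operatorname{tr}Z=0$. Splitting $s_k$ along $s_j$, it suffices to bound $n\langle\theta,Z\theta\rangle$ and $n\langle\theta',Z\theta\rangle$ for a uniform orthonormal pair $(\theta,\theta')$. Obtain this pair by Gram–Schmidt from independent standard Gaussian vectors $g,g'$. Then
$$\mathbb E[\langle g,Zg\rangle\mid\theta]=n\langle\theta,Z\theta\rangle,\qquad\mathbb E[\langle g',Zg\rangle\mid\theta,\theta']=(n-1)\langle\theta',Z\theta\rangle.$$
Both Gaussian forms are centered and have sub-exponential norm at most $C\|Z\|_F$, by the Hanson–Wright inequality [20]. Jensen's inequality transfers this bound to their conditional expectations, which proves (8).

Apply (8) with $b=C\Theta$ to all matrices $Z=O^{-t-|\alpha|-1}E_iM_\alpha O^t$ with $t,|\alpha|<L$. A union bound provides an orientation for which none of these deviations occurs. Recall that $\langle s_k,s_j\rangle=-1/n$ for $j\ne k$, and that $|\operatorname{tr}Z|/n\le\|Z\|_F$. In barycentric coordinates $\xi$ of $S_t$, the $l$-th cut therefore has the form
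$$\varphi_l(x)=\sum_j\Psi_{lj}\xi_j+\tau_l\,\xi_{k(l)},\qquad|\Psi_{lj}|\le\Lambda:=Ch\Theta^2,\qquad|\tau_l|\le\tau':=C\tau\Theta.\tag{9}$$

***Part 3: Few cuts are active at once.*** Fix $t<L$ and put
$$\delta=\frac{\eta}{20\ln4N},\qquad q=1+\Big\lceil\frac{8\Lambda^2\ln4N}{\delta^2}\Big\rceil,\qquad q'=1+\Big\lceil\frac{2\tau'}\delta\Big\rceil.$$
Given $\xi$, draw $q$ independent indices with distribution $\xi$. By Hoeffding's inequality, some outcome reproduces all $N$ sums in (9) to within $\delta/2$. Rounding $\xi$ down to multiples of $1/q'$ reproduces the last terms to within $\delta/2$. Hence there is a set $\mathcal N\subset\mathbb R^N$ of at most $(n+2)^{q+q'}$ points such that, for every $x\in S_t$, the vector $(\varphi_l(x))_l$ is within $\delta$ of $\mathcal N$ in the maximum norm.

Let $\zeta_1,\dots,\zeta_N$ be independent exponential variables with mean $4\delta$, and set
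$$P_t=\{x\in S_t:\varphi_l(x)\le1-\zeta_l\ \ \forall l\},\qquad J=\lceil\log_2(4|\mathcal N|)\rceil.$$
Suppose more than $J$ cuts are active at some point of $P_t$. Then, for some $y\in\mathcal N$, the $J+1$ largest values of $y_l+\zeta_l$ lie within $2\delta$ of one another.

We bound this probability as in [16]. Fix $y$, and condition on the index set of the $J$ largest values and on all the remaining values. The excesses of the top $J$ values over the next one are then independent. By memorylessness, each stochastically dominates an exponential variable with mean $4\delta$. They are all at most $2\delta$ with probability at most $2^{-J}$.

Consequently, with probability at least $3/4$, at most $J$ cuts are active at every point of $P_t$. Also with probability at least $3/4$, all $\zeta_l$ are at most $\eta/5\le1-1/\vartheta$, which gives
$$\vartheta^{-1}\hat P_t\subseteq P_t\subseteq\hat P_t.\tag{10}$$
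Finally, $P_t$ is almost surely simple. Indeed, a linear dependence among active normals must involve a cut, and it then forces one of finitely many nontrivial affine relations among the $\zeta_l$. Fix an outcome with all three properties.

***Part 4: Counting vertices and closing the period.*** A vertex of $P_t$ is determined by its active constraints. At most $J$ of them are cuts, so at most $J+1$ simplex facets are inactive. Thus $\mathsf v\le(N+1)^J(n+2)^{J+1}$. Since $1/\delta\le C\Theta^2$, we have
$$q+q'\le C(1+h^2\Theta^9+\tau\Theta^3),\qquad \ln\mathsf v\le C\Theta^2(q+q'),$$
as required.

By (6) and (10), $M_iP_t\subseteq\vartheta^2P_{t+1}$. If $O=I$, the same polytope can be used for every $t$. Otherwise, put $X_t=\vartheta^{-t}P_t$ for $0\le t<L$. Then $M_iX_t\subseteq\vartheta^3X_{t+1}$ for $t<L-1$. By (6), (7) and (10), also $M_iX_{L-1}\subseteq\vartheta^{2-L}\mathbb B\subseteq\vartheta^2X_0$. ∎

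### 3.3 Periodic and fixed templates

**Theorem 1.** Let $\gamma>0$, $\eta\in(0,1]$ and $\lambda=(1+\eta)\gamma$.

1. If $H_\gamma<\infty$, then
$$\ln\mathsf V_{\rm per}(\lambda)\le C(1+H_\gamma^2)\,\Theta^{11},\qquad\ln\mathsf V_{\rm fix}(\lambda)\le C(1+H_\gamma^2+\tau_\gamma)\,\Theta^{11}.$$
These bounds are met by simple polytopes with at most $e^{C\Theta}$ facets, with period at most $C\Theta$.

2. If the closed loop is sign-symmetric, every $\lambda$-contractive periodic tube with cross-sections of type $(\mathsf v,\mathsf d)$ satisfies
$$H_\lambda^2\le C\ln\mathsf v\,\ln\mathsf d\,\ln^2n.\tag{11}$$
Moreover,
$$\ln\mathsf V_{\rm per}(\lambda)\ge\frac{c\,H_\lambda^2}{\ln^3n},\qquad\ln\mathsf V_{\rm fix}(\lambda)\ge\frac{c\,(H_\lambda^2+\tau_\lambda)}{\ln^3n}.$$

*Proof.* *Statement 1.* Divide the matrices by $\gamma$. Choose coordinates in which all nonempty products have Frobenius norm at most $h=H_\gamma+1\le2\sqrt n$. We apply Proposition 1 with $\rho_i=0$ and $E_i=M_i$, which leaves $O$ free. The choice $O=I$ gives the bound on $\mathsf V_{\rm fix}$.

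For $\mathsf V_{\rm per}$, let $O$ be block diagonal, made of planar rotations by independent uniform angles, and a final entry $1$ if $n$ is odd. For $|\alpha|\ge1$, the rotation blocks contribute independent centered terms to $\operatorname{tr}(O^{-|\alpha|}M_\alpha)$. The squares of their bounds sum to at most $2h^2$, and the final entry contributes at most $h$. Hoeffding's inequality and a union bound give an $O$ for which all these traces with $|\alpha|\le L$ are at most $Ch\Theta$ in absolute value. Proposition 1 now applies with $\tau=Ch\Theta$.

*Statement 2.* Let $T$ be the period. Apply Lemma 2 to each $X_t$ to obtain $\Sigma_t$, and let $\beta$ denote the bound in that lemma. By sign symmetry, $\pm M_\alpha x\in\lambda^{|\alpha|}X_{t+|\alpha|}$ for $x\in X_t$ and $|\alpha|\ge1$. Averaging over the vertex distribution of $X_t$ gives
$$\operatorname{tr}\big(\Sigma_{t+|\alpha|}^{-1}M_\alpha\Sigma_tM_\alpha^\top\big)\le\beta\lambda^{2|\alpha|}\qquad\forall\,t,\ |\alpha|\ge1,\tag{12}$$
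with time indices modulo $T$.

We next make the metric constant. The $T$-tuples of positive definite matrices form a complete CAT(0) space under the affine-invariant metric. Along a geodesic, each component has the form $Ue^{sD}U^\top$ with $U$ invertible and $D$ diagonal. The left side of (12) is then a nonnegative combination of exponentials in $s$, so it is convex. The solutions of (12) thus form a nonempty closed geodesically convex set, which is invariant under the cyclic shift.

A finite group of isometries of a complete CAT(0) space has a fixed point [19, Cor. II.2.8]. Hence (12) has a constant solution $\Sigma$. Taking $\Phi=\Sigma^{-1/2}$ in (3) proves (11). Setting $\mathsf d=n$ gives the bound on $\mathsf V_{\rm per}$.

Finally, let $P$ be a single $\lambda$-contractive polytope of type $(\mathsf v,n)$, and let $Z=\lambda^{-|\alpha|}M_\alpha$. Both $Z$ and $-Z$ map $P$ into itself, so the eigenvalues $z_j$ of $Z$ satisfy $|z_j|\le1$. Schur's inequality gives $\sum_j|z_j|^2\le H_\lambda^2$. Apply Lemma 3 to $\pm Z/2$, and use $\ln|1+z|\ge\operatorname{Re}z-|z|^2$ for $|z|\le1/2$. This yields
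$$\ln\mathsf v\ge\tfrac12|\operatorname{tr}Z|-\tfrac14H_\lambda^2.$$
Together with (11), this proves the bound on $\mathsf V_{\rm fix}$. ∎

Sign symmetry cannot simply be dropped from Statement 2. The matrix $I/2$ has $H_1=\sqrt n/2$, yet it contracts every simplex around the origin. More generally, a scaled orthogonal nominal part adds nothing to the upper bound.

**Corollary 1.** Suppose $\|M_i\|\le\gamma$ and $\|M_i-\rho O\|_F\le h\gamma$ for all $i$, where $\rho\ge0$ and $O$ is orthogonal. Then
$$\ln\mathsf V_{\rm per}((1+\eta)\gamma)\le C(1+h^2)\,\Theta^{11}.$$

*Proof.* Scale so that $\gamma=1$. If $\rho\sqrt n\le h$, then $H_1\le2h$ and Theorem 1 applies.

Otherwise, $\rho_i=\operatorname{tr}(O^\top M_i)/n$ lies in $[0,1]$. The matrix $E_i=M_i-\rho_iO$ satisfies $\operatorname{tr}(O^\top E_i)=0$ and $\|E_i\|_F\le h':=\min(h,\sqrt n)$. Let $\rho_\alpha$ be the product of the $\rho_i$ along $\alpha$. Telescoping gives $\|M_\alpha-\rho_\alpha O^{|\alpha|}\|_F\le|\alpha|h'$. The term $\rho_\alpha O^{|\alpha|}$ contributes nothing to $\operatorname{tr}(O^{-|\alpha|-1}E_iM_\alpha)$, so this trace is at most $|\alpha|h'^2$ in absolute value. Apply Proposition 1 with $h'$ and $\tau=Lh'^2$. ∎

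If $\rho\le\gamma$ and every deviation $M_i-\rho O$ has rank at most $r$, one can take $h=2\sqrt r$. The bound then becomes $\ln\mathsf v\le C(1+r)\Theta^{11}$.

## 4 Arbitrary Nominal Dynamics and Feedback

We now drop both sign symmetry and linear feedback. We show that a small template forces the uncertainty matrices to be jointly compressible, and that Gaussian matrices are not.

### 4.1 Incompressibility of Gaussian directions

Put $k=\lfloor n/8\rfloor$ and $q=128n$.

**Lemma 4.** There are absolute constants $\omega>0$, $p$ and $n_0$ with the following property. Let $n\ge n_0$, and let $G_1,\dots,G_p$ be $n\times n$ matrices with independent standard Gaussian entries. With probability at least $1-e^{-cn}$, all $\|G_i\|\le3\sqrt n$ and there is no representation
$$N_1^\top G_iN_2=Q_1^\top\Psi_iQ_2\quad(i=1,\dots,p),\qquad\sum_i\|\Psi_i\|_1\le\omega pq^2,\tag{13}$$
in which $N_1,N_2\in\mathbb R^{n\times k}$ have orthonormal columns, $\Psi_i\in\mathbb R^{q\times q}$, and $Q_1,Q_2\in\mathbb R^{q\times k}$ have spectral norm at most one.

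*Proof.* The norm bounds fail with probability at most $pe^{-n/2}$. Suppose that they hold and that (13) is satisfied. Let $\nu=pk^2$.

At most $\omega pq^2$ entries of the matrices $\Psi_i$ exceed one in absolute value. Keep only these entries, and call the resulting matrices $\Psi_i'$. The discarded entries have squared sum at most $\omega pq^2$.

Replace $N_1,N_2$ by the nearest elements $\tilde N_1,\tilde N_2$ of a fixed $\sqrt\omega$-net, in spectral norm, of the matrices with orthonormal columns. This changes each left side of (13) by at most $6\sqrt{\omega nk}$ in Frobenius norm. Therefore the vectors
$$Y=(\tilde N_1^\top G_i\tilde N_2)_i,\qquad Y'=(Q_1^\top\Psi_i'Q_2)_i$$
in $\mathbb R^\nu$ satisfy $|Y-Y'|^2\le C\omega\nu$.

We count the possibilities for the net pair and the signs of $Y'$. There are at most $(3/\sqrt\omega)^{2nk}$ net pairs, and at most $(e/\omega)^{\omega pq^2}$ supports for $(\Psi'_i)$. For a fixed support, the entries of $Y'$ are cubic polynomials in at most $\omega pq^2+2qk\le\kappa\nu$ variables, where $\kappa=C(\omega+1/p)$.

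By [17], $\nu$ polynomials of degree at most $D$ in $l\le\nu$ variables have at most $(8eD\nu/l)^l$ sign patterns. Here this is at most $(24e/\kappa)^{\kappa\nu}$. Choosing first $\omega$ small and then $p$ large makes the product of the three counts at most $e^{\nu/12}$.

For a fixed net pair, $Y$ is standard Gaussian. Its squared distance to a fixed closed orthant is a sum of $\nu$ independent copies of $\min(g,0)^2$, with $g\sim\mathcal N(0,1)$. Since $\mathbb E\,e^{-4\min(g,0)^2}=2/3$, this squared distance is at most $C\omega\nu$ with probability at most $(2e^{4C\omega}/3)^\nu$. For small $\omega$, this is at most $e^{-\nu/3}$. A union bound completes the proof. ∎

### 4.2 Lower bound for all tubes

**Theorem 2.** Let $G_1,\dots,G_p$ satisfy the conclusion of Lemma 4. For $\varepsilon\in(0,1]$, put $D_i=\varepsilon G_i/\sqrt n$. Let $A$, $B$, $\mathcal U$ and $\mathcal W\ne\emptyset$ be arbitrary, and suppose that $\Delta$ contains the $2p$ pairs $(A\pm D_i,B)$. Then every uniformly bounded RFIT of (1) with cross-sections of type $(\mathsf v,\mathsf d)$ satisfies
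$$\ln\mathsf v\,\ln(e\mathsf d/n)\ge c\,\varepsilon^2n.$$
In particular, $\mathsf v\ge e^{c\varepsilon^2n}$ for simple templates, and $\max(\mathsf v,\mathsf f)\ge e^{c\varepsilon\sqrt n}$ for all templates.

*Proof.* Let $\chi=\ln\mathsf v\,\ln(e\mathsf d/n)$. We may assume $\ln\mathsf v\le n/4$, since otherwise the claim is immediate.

Let $o_t+J_t\mathbb B$, with $J_t\succ0$, be the largest ellipsoid in $X_t$. Let $\sigma_t$ be the $\lceil n/2\rceil$-th largest eigenvalue of $J_t$. These numbers are positive and bounded, so $\sigma_{t+1}\le2\sigma_t$ for some $t$. Fix such a $t$ and rescale so that $\sigma_t=1$. Put $X=X_t-o_t$, $X_{\rm s}=\operatorname{conv}(X\cup-X)$ and $J_+=J_{t+1}$.

***Part 1: Removing the nominal dynamics and the input.*** Apply (4) to $J_+^{-1}(X_{t+1}-o_{t+1})$, and define the norm
$$\|y\|_*=\sum_lc_l\,|\langle u_l,J_+^{-1}y\rangle|.$$
For $y\in X_{t+1}-o_{t+1}$, these inner products are at most one and have weighted sum zero. Hence $\|y\|_*\le2n$.

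For each $x\in X_t$, invariance gives a point $z$ with $z\pm D_ix\in X_{t+1}$. Taking half the difference shows that $\|D_ix\|_*\le2n$. Since $o_t\in X_t$, it follows that
$$\|D_ix\|_*\le4n\qquad\forall\,x\in X_{\rm s}.\tag{14}$$

***Part 2: Many long directions.*** Let $\Gamma\mathbb B$, with $\Gamma\succ0$, be the smallest ellipsoid containing $X_{\rm s}$. We claim that at least $n/4$ eigenvalues of $\Gamma$ are at least $R:=c_0n/\sqrt\chi$, for a small absolute constant $c_0$.

Suppose not. Intersect the span of the eigenvectors of $\Gamma$ with eigenvalue below $R$ with the span of the eigenvectors of $J_t$ with eigenvalue at least one. The resulting subspace $F$ has dimension greater than $n/4$. It satisfies $\mathbb B\cap F\subseteq X$ and $\pi_FX\subseteq R\mathbb B$. Lemma 1 then gives $n/4\le CR\sqrt\chi$, which is false for small $c_0$.

***Part 3: A compressed representation.*** Apply (4) to $\Gamma^{-1}X_{\rm s}$. This gives unit vectors $u'_j$ with $\Gamma u'_j\in X_{\rm s}$, and weights $c'_j$. Form $U,U'\in\mathbb R^{q\times n}$ with independent rows, drawn from the $u_l$ with probabilities $c_l/n$ and from the $u_j'$ with probabilities $c'_j/n$, respectively. Set
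$$\Psi_i=UJ_+^{-1}D_i\Gamma U'^\top.$$
By (14), each entry of $\Psi_i$ has expected absolute value at most $4$. Also, $\mathbb E\|U^\top U/128-I\|_F^2\le n/128$, and likewise for $U'$.

By Markov's inequality, some outcome has $\sum_i\|\Psi_i\|_1\le16pq^2$ and both squared Frobenius deviations at most $n/32$. For this outcome, at most $n/8$ singular values of $U$ are below one. Hence every vector $y$ in a subspace of codimension at most $n/8$ equals $U^\top\xi$, with $\xi$ linear in $y$ and $|\xi|\le|y|$. The same holds for $U'$.

We have $|J_+g|\le2|g|$ on a subspace of dimension at least $n/2$. By Part 2, $|\Gamma^{-1}g|\le|g|/R$ on a subspace of dimension at least $n/4$. Intersecting subspaces gives $N_1,N_2\in\mathbb R^{n\times k}$ with orthonormal columns, and matrices $Q_1,Q_2$ of norm at most one, such that
$$J_+N_1=2U^\top Q_1,\qquad\Gamma^{-1}N_2=R^{-1}U'^\top Q_2.$$
Consequently,
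$$N_1^\top G_iN_2=Q_1^\top\Big(\frac{2\sqrt n}{\varepsilon R}\,\Psi_i\Big)Q_2.$$
Since (13) is impossible, $32\sqrt n/(\varepsilon R)>\omega$. Substituting the value of $R$ gives $\chi\ge c\varepsilon^2n$. ∎

**Remark 1.** The exponent is sharp up to polylogarithmic factors. Let $\Delta$ be the convex hull of the $2p$ pairs. Suppose that $A+BK=\rho O$, with $O$ orthogonal, $\rho\ge0$ and $\rho+3\varepsilon\le\gamma$ for a fixed $\gamma<1$. Since $\|D_i\|_F\le3\varepsilon\sqrt n$, Corollary 1 gives a periodic tube of simple polytopes with rate $\lambda<1$ and
$$\ln\mathsf v=O\big((1+\varepsilon^2n)\ln^{11}n\big).$$

### 4.3 Computational aspects

The online problem of [1] has one input vector and $m\mathsf f$ propagation inequalities per vertex and stage. Theorems 1 and 2 therefore bound its size from below. A template that depends on the phase keeps these inequalities linear, since they involve only the vertices at time $t$ and the facets at time $t+1$.

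The exponential growth comes from listing vertices and facets together. Suppose $\|M_i\|\le\gamma<\lambda<1$, with $m,\gamma,\lambda$ fixed. The classical set $\operatorname{conv}\{\pm\lambda^{-|\alpha|}M_\alpha e_j\}$ is $\lambda$-contractive; see [21]. It has polynomially many vertices, because words with $(\gamma/\lambda)^{|\alpha|}\le n^{-1/2}$ are redundant. The polar construction has polynomially many facets. Both apply to the systems of Remark 1.

The upper bounds are asymptotic existence results. The exponent $11$ is not optimized, and we do not claim that the construction is competitive in small dimensions. Its cross-sections lie between balls whose radii differ by a factor polynomial in $n/\eta$, so the additive disturbance that it is guaranteed to tolerate is correspondingly small.

## 5 Examples

### 5.1 Uncertain scalar gain

Let $M_{1,2}=\pm n^{-1/2}I$ with $n\ge4$, and take $\gamma=1/2$ and $\lambda=3/4$. Then $H_\gamma=2$, so Theorem 1 gives a tube of period $O(\ln n)$ with $\exp(O(\ln^{11}n))$ vertices per cross-section.

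By Lemma 3, a fixed simple template needs at least $(1+n^{-1/2})^n\ge e^{\sqrt n/2}$ vertices, even if its offsets vary periodically. Periodic templates are thus superpolynomially smaller, although the system is time-invariant.

### 5.2 Oscillators with an uncertain frequency

Let $n$ be even, let $\ell\ge2$ be an integer, and let $\mathcal R(\theta)$ be the planar rotation by $\theta$. For arbitrary frequencies $\theta_j$, set
$$M_\pm=(1-1/\ell)\operatorname{blkdiag}\big(\mathcal R(\theta_j\pm\pi/(2\ell))\big)_{j=1}^{n/2}.$$
This LDI has two vertices and a common quadratic Lyapunov function, and its uncertainty vanishes as $\ell\to\infty$.

It is not sign-symmetric, but $M_+^\ell=-M_-^\ell$, and all eigenvalues of these powers have modulus at least $1/4$. Sample any $1$-contractive periodic tube every $\ell$ steps. The result is a tube for a sign-symmetric LDI with $H_1\ge\sqrt n/4$. By (11), simple templates need $\mathsf v\ge\exp(cn/\ln^3n)$, for every period and every $\ell$.

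## 6 Conclusions

For sign-symmetric LDIs under linear feedback, the logarithm of the size of simple periodic templates equals the squared Frobenius gain, up to polylogarithmic factors and a slack in the rate. Fixed templates also pay for the trace. For a constant number of Gaussian uncertainty directions of fixed size, simple templates must grow exponentially with high probability, and no nominal design, feedback law or period prevents this.

Two questions remain open. The first is an instance-wise formula without sign symmetry or with nonlinear feedback. The second is whether highly non-simple templates can reduce $\max(\mathsf v,\mathsf f)$ toward the lower bound $e^{c\varepsilon\sqrt n}$ of Theorem 2.
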